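\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\Os}{O^{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Translation Schemes with Many Classes and a\\ $q$-Product MacWilliams Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Hamming, rank, skew rank and Hermitian rank metrics, the MacWilliams Identity can be written as a functional transform by means of a $q$-product. Friedlander, Bouganis and Gadouleau asked how far this extends to other translation association schemes. We consider the $q$-product with an arbitrary real base $b\neq 0,-1$, and schemes on arbitrary finite abelian groups. We prove that, once the number of classes exceeds an absolute constant, the four known families of identities are the only ones. If the group also has odd order, we determine the scheme up to a weight-preserving group isomorphism. In particular, for odd $q$ and large $t$, a translation scheme with the MacWilliams Identity of the $t\times t$ skew-symmetric matrices is either the skew rank metric itself or the space of symmetric matrices of order $t-1$, weighted by half the rank rounded up. No symmetry other than translation is assumed.
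\end{abstract}

\section{Introduction}

The weight distribution of an additive code determines that of its dual. For the Hamming metric this relation, the MacWilliams Identity, is a linear substitution in the weight enumerator \cite{MS}. Delsarte \cite{Del} showed that such a relation holds in every translation association scheme, but in general it is only a table of eigenvalues.

Gadouleau and Yan \cite{GY} recovered the form of a substitution for the rank metric, by replacing the ordinary product of polynomials with a $q$-product. Friedlander, Bouganis and Gadouleau \cite{FBG} did the same for the skew rank metric, and asked whether the $q$-product extends to general translation schemes. Friedlander then treated Hermitian matrices \cite{F1} and unified the four cases \cite{F2}. The unified identity has a base $b$ and a second parameter $Q$, and its algebra works for arbitrary values of both. This leaves the question of which values, and which schemes, actually occur. We answer it for schemes with many classes.

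\begin{thm}\label{main}
There is an absolute constant $n_0$ with the following property. Let $(G,w)$ be a translation scheme with $n\geq n_0$ classes on a finite abelian group $G$. Suppose that it has a $q$-product MacWilliams Identity with parameters $(b,Q)$, where $b\ne0,-1$ (Definition \ref{def:id}).
\begin{enumerate}
\item The pair $(b,Q)$ appears in Table \ref{tab}.
\item If $|G|$ is odd, there is a weight-preserving group isomorphism from $G$ onto one of the spaces in Table \ref{tab}. For the parameters of the rank metric this holds for even $|G|$ as well.
\end{enumerate}
\end{thm}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
Space & Weight & $b$ & $Q$\\ \hline
product of $n$ groups of order $Q$ & Hamming & $1$ & $Q\geq2$\\
$n\times e$ matrices over $\F_q$, $e\geq n$ & rank & $q$ & $q^e$\\
skew-symmetric matrices of order $t$ over $\F_q$ & $\mathrm{rank}/2$ & $q^2$ & $q^m$\\
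symmetric matrices of order $t-1$ over $\F_q$ & $\lceil\mathrm{rank}/2\rceil$ & $q^2$ & $q^m$\\
Hermitian matrices of order $n$ over $\F_{q^2}$ & rank & $-q$ & $-(-q)^n$
\end{tabular}
\caption{Here $q$ is a prime power, $t\in\{2n,2n+1\}$ and $m=t(t-1)/(2n)$.}\label{tab}
\end{table}

Every space in the table is known to have such an identity; the symmetric matrices have the same eigenvalues as the skew-symmetric ones \cite{Eg2,Sch}. A lower bound on $n$ is needed, since the affine $E_6$ graph has $n=3$ and $(b,Q)=(q^4,q^9)$ \cite{BCN}. Part 2 fails for groups of even order (Example \ref{ex}). We have not computed a value for $n_0$.

The closest earlier work concerns distance-regular graphs, because the identity forces classical parameters $(n,b,b-1,Q-1)$. Egawa \cite{Eg1} dealt with $b=1$, and Weng \cite{Weng} and Pan and Weng \cite{PW} with negative $b$. For $b\geq2$, Metsch \cite{Met} identified the graph when $Q\geq b^{n+3}$, or $Q\geq2^{n+4}$ if $b=2$; see also \cite{LK}. Gavrilyuk and Koolen \cite{GK} settled $(b,Q)=(2,2^n)$, and further results for $b=2$ are in \cite{GV}. These theorems do not reach the parameters of the skew rank metric, or those of square matrices over general fields. The classification surveyed in \cite{vB} assumes a distance-transitive group.

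Our starting points are the clique argument of Bose and Laskar \cite{BL} and Terwilliger's balanced set condition \cite{Ter}. We apply the former to sets of diameter two as well as to cliques. A sum of squares over these sets then forces every large clique to have size close to $Q$ or to $b^n$.

Section \ref{sec:pre} gives the definitions and the results that we quote. Section \ref{sec:bp} studies the large sets of diameter one and two. Section \ref{sec:loc} finds the two possible local structures, and Section \ref{sec:rec} rebuilds the matrix spaces from them. Section \ref{sec:main} completes the proof of Theorem \ref{main}.

\section{Preliminaries}\label{sec:pre}

\subsection{Translation Schemes and the $q$-Product}

A \textbf{\textit{translation scheme}} with $n$ classes is a finite abelian group $G$ with a weight $w:G\to\{0,\dots,n\}$ such that the relations $w(x-y)=i$ form a symmetric association scheme, with $w(0)=0$. The characters of $G$ fall into $n+1$ classes, class $0$ being the trivial character, such that
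\[
P_j(i)=\sum_{w(x)=j}\chi(x)
\]
depends only on the class $i$ of $\chi$. These classes form the \textbf{\textit{dual scheme}} on the character group $G^*$. Its eigenmatrix is $|G|\boldsymbol P^{-1}$, where $\boldsymbol P=(P_j(i))$ \cite{Del}.

\begin{defn}[{\cite{GY,FBG,F2}}]
Fix a real number $b\neq0,-1$. Let $f=\sum_i f_i(Q)Y^iX^{r-i}$ and $g=\sum_j g_j(Q)Y^jX^{s-j}$. Their \textbf{\textit{$\boldsymbol q$-product}} with base $b$ is
\[
f\ast g=\sum_{i,j}b^{is}f_i(Q)\,g_j(Qb^{-i})\,Y^{i+j}X^{r+s-i-j}.
\]
Powers are given by $f^{[0]}=1$ and $f^{[i]}=f\ast f^{[i-1]}$.
\end{defn}

With $b=q^2$ and $Q=q^\lambda$ this is the skew-$q$-product of \cite{FBG}.

\begin{defn}\label{def:id}
The scheme has a \textbf{\textit{$\boldsymbol q$-product MacWilliams Identity}} with parameters $(b,Q)$ if the classes of characters can be numbered so that, for $0\le i\le n$,
\begin{equation}\label{eq:id}
\sum_{j=0}^nP_j(i)Y^jX^{n-j}=(X-Y)^{[i]}\ast\big(X+(Q-1)Y\big)^{[n-i]}.
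\end{equation}
\end{defn}

These are the Krawtchouk association schemes of \cite{F2}, except that $G$ need not be a vector space. From now on $(G,w)$ is such a scheme, with $n\geq 4$. Let $\Gamma$ be the graph on $G$ in which $x$ and $y$ are adjacent when $w(x-y)=1$. Put $[i]=1+b+\dots+b^{i-1}$ and $R=b^n$.

\begin{lem}\label{lem:par}
We have $|G|=Q^n$, and the dual scheme has the same identity. The graph $\Gamma$ is distance-regular, with distance $d(x,y)=w(x-y)$, and with intersection numbers and eigenvalues
\[
c_i=b^{i-1}[i],\qquad b_i=([n]-[i])(Q-b^i),\qquad a_i=b_0-b_i-c_i,\qquad \theta_i=Q[n-i]-[n].
\]
\end{lem}
\begin{proof}
When $b$ is a prime power and $Q=b^e$ with $e\geq n$, Equation \eqref{eq:id} gives the eigenmatrix of the rank metric \cite{GY}. For these values $\sum_jP_j(0)=Q^n$, $\boldsymbol P^2=Q^n\boldsymbol I$, $P_1(i)=\theta_i$ and
\[
P_1(i)P_j(i)=b_{j-1}P_{j-1}(i)+a_jP_j(i)+c_{j+1}P_{j+1}(i).
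\]
All terms are polynomials in $b^{\pm1}$ and $Q$, so these equations hold identically. The last one is the recurrence for the distance matrices of a distance-regular graph, since no $c_j$ with $j\geq1$ vanishes.
\end{proof}

Poisson summation now gives the identity in its usual form. For a subgroup $\mathscr C\le G$, its annihilator $\mathscr C^\perp\le G^*$ has weight enumerator
\[
W_{\mathscr C^\perp}(X,Y)=\frac1{|\mathscr C|}\sum_{x\in\mathscr C}(X-Y)^{[w(x)]}\ast\big(X+(Q-1)Y\big)^{[n-w(x)]}.
\]

\subsection{Results from the Literature}

By Lemma \ref{lem:par}, $\Gamma$ has classical parameters $(n,b,b-1,Q-1)$. Hence $b$ is an integer and $\Gamma$ is $Q$-polynomial with respect to $\theta_1$ \cite[6.2.1, 8.4.2]{BCN}. For $b\geq2$ we use the following facts.
\begin{itemize}
\item[(F1)] A clique has at most $Q$ vertices. If it has $Q$, then every vertex at distance $1$ from it has exactly $b$ neighbours in it \cite[Lemma 7]{LK}.
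\item[(F2)] The neighbourhood of each vertex is connected. Indeed its second eigenvalue is at most $-1-b_1/(\theta_n+1)=Q-b-1<a_1$ \cite[4.4.3]{BCN}.
\item[(F3)] If $Q\geq b^5R$, then $\Gamma$ is isomorphic, as a graph, to a bilinear forms graph \cite{Met}.
\end{itemize}
We also use two theorems from geometry.
\begin{itemize}
\item[(F4)] Let a finite abelian group of order greater than $q^2$ be the union of subgroups of order $q$ that meet pairwise trivially. Suppose that the sum of any two of them is a union of members. Then the endomorphisms preserving every member form a field of order $q$, over which the members are the $1$-dimensional subspaces \cite{Baer,BC}.
\item[(F5)] Every full projective embedding of the Grassmannian of lines of $PG(t-1,q)$ is a quotient of the Pl\"ucker embedding \cite{Wells}.
\end{itemize}

\subsection{Estimates}

In the rest of this section and in Sections \ref{sec:bp} and \ref{sec:loc} we assume that $b\geq2$ and $Q<b^5R$. Since $b_{n-1}>0$, we also have $Q>R/b$. Put
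\[
M=\min(Q,R),\qquad \sigma=Q+R,\qquad k=b_0=\frac{(Q-1)(R-1)}{b-1}.
\]
We write $f\lesssim g$, $g\gtrsim f$ or $f=\Os(g)$ if $|f|\le b^cg$ for an absolute constant $c$. We write $f\approx g$ if $f-g=\Os(M^{-1/2})$. Since $M>b^{n-1}$, a quantity that is $\approx0$ is smaller than any fixed power of $b$ once $n$ exceeds an absolute constant. We assume throughout that $n$ is this large.

Let $\Gamma_i(x)$ and $B_i(x)$ be the sphere and the ball of radius $i$ about $x$, and omit the subscript $1$. We have
\[
c_2=b(b+1),\quad c_3=b^2(b^2+b+1),\quad a_1=\sigma-b-2,\quad a_i=[i]\sigma+\Os(1)\quad(i\leq3).
\]
The usual formulas for the numbers $p^h_{ij}$ give $p^2_{22}\lesssim M^2$, $p^3_{22}\lesssim M$, $p^4_{22}\lesssim1$ and
\begin{equation}\label{eq:p223}
p^2_{23}=\frac{b_2(a_2+a_3-a_1)}{c_2}=\frac{(b+1)\sigma k}{b}+\Os(M^2).
\end{equation}
So $|B_2(x)\cap B_2(y)|\lesssim M^2$ when $d(x,y)=2$, and
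\begin{equation}\label{eq:far}
|B(x)\cap B_2(y)|\le c_3,\qquad |B_2(x)\cap B_2(y)|\lesssim M\qquad\text{when } d(x,y)\geq3.
\end{equation}

\subsection{The Euclidean Representation}

The matrix with entries $\theta_{d(x,y)}$ is $|G|$ times a primitive idempotent, and $QRb^{-i}=(b-1)\theta_i+\sigma-1$. So there are real vectors $\hat x$, for $x\in G$, with
\[
\ip{\hat x}{\hat y}=b^{-d(x,y)}.
\]
For a set $Z$ of vertices, $\hat Z$ denotes the mean of the vectors $\hat z$, $z\in Z$. The balanced set condition \cite{Ter} says that, for $d(x,y)=h\in\{2,3\}$,
\begin{equation}\label{eq:bal}
\sum_{z\in\Gamma(x)\cap\Gamma_2(y)}\hat z-\sum_{z\in\Gamma(y)\cap\Gamma_2(x)}\hat z=\gamma_h(\hat x-\hat y),\qquad \gamma_h=p^h_{12}\frac{b^{-1}-b^{-2}}{1-b^{-h}}.
\end{equation}
Here $\gamma_2=a_2/(b+1)$ and $\gamma_3=b^3$.

\begin{lem}\label{lem:cover}
Let $i\in\{1,2\}$ and $\cY\subseteq G$. Let $v$ be a unit vector with $\ip{\hat y}{v}\geq\lambda>0$ for all $y\in\cY$, where $\lambda^2-b^{-i-1}\gtrsim1$. Then $\cY$ is the disjoint union of $\Os(1)$ sets of diameter at most $i$ and $\Os(M^{i-1})$ further vertices.
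\end{lem}
\begin{proof}
Take $y_1,\dots,y_N\in\cY$ at pairwise distance greater than $i$, with $N$ as large as possible. Then $N^2\lambda^2\le\|\sum\hat y_j\|^2\le N+N^2b^{-i-1}$, so $N\lesssim1$. The balls $B_i(y_j)$ cover $\cY$, and only $\Os(M^{i-1})$ vertices lie in two of them. The vertices of $\cY$ that lie in $B_i(y_j)$ alone form a set of diameter at most $i$, as otherwise two of them could replace $y_j$.
\end{proof}

We say that a family of subsets of $\cY$ \textbf{\textit{partitions $\cY$ with error $E$}} if it has $\Os(1)$ members and all but $\Os(E)$ vertices of $\cY$ lie in exactly one of them.

\section{Blocks and Planes}\label{sec:bp}

\subsection{Blocks}

\begin{defn}
A \textbf{\textit{block}} is a maximal clique with at least $b^{c}$ vertices, where $c$ is a sufficiently large absolute constant. The \textbf{\textit{mass}} of a block $C$ is $\rho_C=|C|/\sigma$. For $i=1,2$, let $L_i(C)$ be the set of vertices whose greatest distance to a vertex of $C$ is $i+1$. For $z\in L_i(C)$ put $\varphi_i(z)=|\Gamma_i(z)\cap C|$. We write $L=L_1$ and $\varphi=\varphi_1$.
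\end{defn}

Two blocks share at most $c_2$ vertices, and $\varphi_i\le c_{i+1}$. Hence $\ip{\hat z}{\hat C}$ is $b^{-1}$, $b^{-2}$ or $b^{-3}$, with error $\Os(1/|C|)$, according as $z$ lies in $C$, $L$ or $L_2$.

\begin{lem}\label{lem:level}
Let $C$ be a block of size $s$.
\begin{enumerate}
\item A vertex $z\in L$ has $\sigma+bs+\Os(M/s)$ neighbours in $L$.
\item A vertex $z\in L_2$ has exactly $b(\varphi_2(z)+b)$ neighbours in $L$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $N$ be the number of neighbours in question. Choose $x\in C$ as far as possible from $z$, and apply \eqref{eq:bal} to $x$ and $z$.

(1) The first sum has $s+\Os(1)$ terms in $C$ and the rest in $L$. The second has $N+\Os(1)$ terms in $L$ and the rest in $L_2$. Take the inner product with $\hat C$ and multiply by $b^3/(b-1)$. This gives $a_2+bs-N=ba_2/(b+1)+\Os(M/s)$, as required.

(2) Only $\Os(1)$ vertices occur in \eqref{eq:bal}. So some $y\in C$ is, for each of them, a farthest vertex of $C$. The first sum has $\varphi_2(z)$ terms in $C$ and the rest in $L$. The second has $N$ terms in $L$ and the rest in $L_2$. The inner product with $\hat y$ gives $c_3+b\varphi_2(z)-N=b^3(b+1)$.
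\end{proof}

\begin{lem}\label{lem:block}
Every block has size $\gtrsim M$. If $d(x,y)=h\in\{1,2\}$, then the blocks through $x$ contained in $B_h(y)$ partition $B(x)\cap B_h(y)$ with error $1$.
\end{lem}
\begin{proof}
Let $C$ have size $s<R-b-2$, and let $x\neq x'$ lie in $C$. They have more than $Q$ common neighbours outside $C$, so by (F1) two of these are non-adjacent. One of the two, say $z$, is adjacent to at most $(a_1+c_2)/2$ common neighbours of $x$ and $x'$. Hence $z$ has at least $3\sigma/2-\Os(1)$ neighbours in $(\Gamma(x)\cup\Gamma(x'))\setminus C\subseteq L$. For large $c$, Lemma \ref{lem:level}(1) gives $s\geq\sigma/(4b)$.

For the second claim apply Lemma \ref{lem:cover} with $i=1$. Take $v$ proportional to $\hat x+\hat y$ if $h=1$, and to $b^2\hat x+\hat y$ if $h=2$. Then $\lambda^2$ is $2/(b^2+b)$ or $(b+b^{-2})^2/(b^4+3)$. Each resulting clique of size at least $b^c$ lies in a block. This block has more than $c_3$ vertices in $B(x)\cap B_h(y)$, so it contains $x$ and lies in $B_h(y)$. There are $\Os(1)$ such blocks in all, since $|B(x)\cap B_h(y)|\lesssim M$.
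\end{proof}

In particular the masses of the blocks on an edge add up to $1+\Os(1/M)$, and each vertex lies in $\Os(M)$ blocks. By (F1), $1-\rho_C\gtrsim1$.

\subsection{Planes}

\begin{defn}
A \textbf{\textit{plane}} is a maximal set of diameter $2$ with at least $b^{c'}M$ vertices, where $c'$ is a sufficiently large absolute constant. For $x$ in a plane $\cP$, let $F_x(\cP)$ be the set of blocks through $x$ contained in $\cP$.
\end{defn}

Every ball $B(x)$ is a plane, because $b_2>0$. We call every vertex of a plane \textbf{\textit{ordinary}}, except the centre when the plane is a ball. Thus $x\in\cP$ is ordinary exactly when $\cP$ meets $\Gamma_2(x)$.

A plane has $\Os(M^2)$ vertices. By \eqref{eq:far}, a vertex outside $\cP$ has at most $c_3$ neighbours in $\cP$, and is within distance $2$ of only $\Os(M)$ vertices of $\cP$. So two planes share $\Os(M)$ vertices, and a block with more than $c_3$ vertices in $\cP$ lies in $\cP$. By Lemma \ref{lem:block}, an ordinary vertex $x$ therefore has degree
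\begin{equation}\label{eq:deg}
\deg_{\cP}(x)=\sum_{C\in F_x(\cP)}|C|+\Os(1)\lesssim M .
\end{equation}

\begin{lem}\label{lem:pcover}
Let $Z$ be a set of diameter $2$ that contains a block $C$. The planes containing $Z$ partition $\bigcap_{z\in Z}B_2(z)$ with error $M$.
\end{lem}
\begin{proof}
Choose $z\in Z\setminus C$ and apply Lemma \ref{lem:cover} with $i=2$ and $v$ proportional to $b\hat C+\hat z$. Here $\lambda^2\approx b^{-3}(b+1)^2/(b^2+b+2)$. Each resulting set of size at least $b^{c'}M$ lies in a plane, and this plane contains $Z$ by \eqref{eq:far}. Conversely, for large $c'$, a plane containing $Z$ meets one of the sets in so many vertices that it is the only plane containing that set.
\end{proof}

\subsection{The Size of a Block}

The next proposition is the central step of the proof.

\begin{prop}\label{prop:size}
Let $C$ be a block of size $s$. Put $\Delta=(s-R)(Q-s)$, and let $u=\varphi-b$ on $L$ and $u=0$ elsewhere.
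\begin{enumerate}
\item We have $\Delta=\Os(M)$ and $|L|=sk/b+\Os(M^2)$. All but $\Os(M^2)$ vertices of $L$ have exactly $b$ neighbours in $C$.
\item For each plane $\cP\supseteq C$, the sum $u(\cP)=\sum_{z\in\cP}u(z)$ is $\Os(M^{3/2})$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\bA=\bA_1,\bA_2,\bA_3$ be the distance matrices. For $x\in C$, counting triangles gives
\begin{equation}\label{eq:Delta}
(\bA u)(x)=(s-1)(a_1-s+2)-(b-1)(k-s+1)=\Delta .
\end{equation}
A vertex $z\in L$ starts $\varphi(z)a_1+(s-\varphi(z))c_2$ paths of length two ending in $C$, and $\varphi(z)(s-1)$ of these have their middle vertex in $C$. A vertex $y\in L_2$ starts $c_2\varphi_2(y)$ such paths. So Lemma \ref{lem:level} gives
\[
(\bA u)(z)=(\sigma-s)u(z)+\Os(1),\qquad (\bA u)(y)=b\big(\varphi_2(y)-b^2\big).
\]

Fix $z\in L$. For $x\in C$, the set $\Gamma(z)\cap\Gamma_2(x)\cap L_2$ has $k+\Os(M)$ elements if $x$ is adjacent to $z$. Otherwise it has $a_2-\sigma-bs+\Os(1)=b(\sigma-s)+\Os(1)$ elements. Since $s(\sigma-s)=QR+\Delta$ and $(b-1)k=QR+\Os(M)$, we get
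\[
\sum_{y\in\Gamma(z)\cap L_2}\big(\varphi_2(y)-b^2\big)=ku(z)+b\Delta+\Os(M).
\]
Adding the contributions of $C$, $L$ and $L_2$,
\[
(\bA^2u)(z)=(u(z)+b)\Delta+(\sigma-s)^2u(z)+bku(z)+b^2\Delta+\Os(M).
\]
In $c_2\bA_2=\bA^2-a_1\bA-k\boldsymbol I$ the terms in $u(z)$ now cancel, and so
\begin{equation}\label{eq:A2}
(\bA_2u)(z)=\Delta+\Os(M)\qquad(z\in L).
\end{equation}

Let $U=\sum_z u(z)$. For $x\in C$ we have $(\bA_2u)(x)=U-\Delta$ and $(\bA_3u)(x)=0$. Apply $\bA\bA_2=b_1\bA+a_2\bA_2+c_3\bA_3$ to $u$ and evaluate at $x$:
\[
(s-1)(U-\Delta)+k\Delta=k\Delta+a_2(U-\Delta)+\Os(M^3).
\]
As $a_2-s\gtrsim M$, it follows that $U=\Os(M^2)$. Since $b|L|+U=s(k-s+1)$, this gives the value of $|L|$. Summing \eqref{eq:Delta} over $C$ gives $\sum\varphi u=s\Delta$, and therefore
\begin{equation}\label{eq:u2}
\sum_z|u(z)|\le\sum_zu(z)^2=s\Delta-bU\lesssim M|\Delta|+M^2 .
\end{equation}

By \eqref{eq:A2} and Lemma \ref{lem:pcover} with $Z=C\cup\{z\}$, the sum of $u(\cP)$ over the planes containing $C$ and a given $z\in L$ is $\Delta+\Os(M)$. Multiply by $u(z)$ and sum over $z$:
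\[
\sum_{\cP\supseteq C}u(\cP)^2=\Delta U+\Os(M)\sum_z|u(z)|\lesssim M^2|\Delta|+M^3 .
\]
The $s$ balls $B(x)$ with $x\in C$ contribute $s\Delta^2$ to the left hand side. Hence $\Delta=\Os(M)$, and the left hand side is $\Os(M^3)$. The remaining claim follows from \eqref{eq:u2}.
\end{proof}

\begin{note}
Part 1 does not mention planes, so its constants are unaffected if we now increase $c'$. We do so once, in the next proof.
\end{note}

\subsection{Counting Planes}

\begin{lem}\label{lem:dich}
Every plane $\cP$ has size $\gtrsim M^2$. There is a number $\pi=\pi(\cP)$ such that $F_x(\cP)$ has total mass $\pi+\Os(1/M)$ for all ordinary $x$. Either $\pi=1+\Os(1/M)$, or $|F_x(\cP)|=b+1$ for all ordinary $x$.
\end{lem}
\begin{proof}
Put $\varepsilon=M/|\cP|$. Up to $\Os(\varepsilon)$, the product $\ip{\hat z}{\hat\cP}$ is $b^{-2}$ for ordinary $z\in\cP$, and $b^{-3}$ for $z\notin\cP$ with a neighbour in $\cP$. Let $x,y\in\cP$ be at distance $2$. The inner product of \eqref{eq:bal} with $\hat\cP$ gives $\deg_\cP(x)-\deg_\cP(y)=\Os(\varepsilon M)$. Any two ordinary vertices are at distance $2$ from a third. So all ordinary degrees equal $(\pi+\Os(\varepsilon))\sigma$ for some $\pi$.

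Fix an ordinary $x$ and put $F=F_x(\cP)$. We claim that all but $\Os(M^2)$ of the vertices $z\in\Gamma_2(x)$ with a neighbour in $\cP$ lie in $L(C)$ for exactly one $C\in F$.

First, $|L(A)\cap L(A')|\lesssim M^2$ for distinct blocks $A,A'$ through $x$. For $y\in\Gamma_2(x)$ let $\mathcal A(y)$ be the set of blocks through $x$ contained in $B_2(y)$. Their sizes add up to $a_2+\Os(1)$. By Proposition \ref{prop:size}(1), the sets $L(A)$ with $A\in\mathcal A(y)$ cover $(b+1)\sigma k/b+\Os(M^2)$ vertices. All but $\Os(M^2)$ of these have a neighbour in the relevant $A$, and so lie in $B_2(x)\cap B_3(y)$. By \eqref{eq:p223} they exhaust this set, up to $\Os(M^2)$ vertices.

Choose $y\in\cP\cap\Gamma_2(x)$. A block not contained in $\cP$ belongs to $\mathcal A(y')$ for only $\Os(M)$ vertices $y'\in\cP$. So some $y'\in\cP\cap\Gamma_2(x)$ has $\mathcal A(y)\cap\mathcal A(y')=F$. The vertices $z$ in the claim lie in $B_3(y)\cap B_3(y')$. With $\Os(M^2)$ exceptions, each therefore lies in $L(A)$ for exactly one $A\in\mathcal A(y)\cup\mathcal A(y')$, and this $A$ belongs to both sets. This proves the claim.

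Now count the edges $yz$ with $y\in\cP\cap\Gamma_2(x)$ and $z\in\Gamma_2(x)\setminus\cP$. Up to $\Os(\varepsilon M)$, each $y$ is on $(b+1-\pi)\sigma$ of them. By Lemma \ref{lem:level}(1), $(1+b\rho_C-\pi)\sigma$ of these end in $L(C)$, for each $C\in F$. Each $z$ is on at most $c_3$ of the edges, so the claim gives
\[
b+1-\pi=\sum_{C\in F}(1+b\rho_C-\pi)+\Os(\varepsilon).
\]
By \eqref{eq:deg} this says that $(1-\pi)(b+1-|F|)=\Os(\varepsilon)$. So $|F|=b+1$ or $\pi=1+\Os(\varepsilon)$. For large $c'$ it follows in both cases that $|F|\geq2$.

Thus $\cP$ contains a block $C$, and each ordinary vertex of $C$ has $\gtrsim M$ neighbours in $\cP\setminus C$. As $\varphi\le c_2$, we get $|\cP|\gtrsim M^2$ and $\varepsilon\lesssim1/M$.
\end{proof}

We call $\cP$ \textbf{\textit{thin}} in the first case of Lemma \ref{lem:dich}. Balls are thin. We call two distinct blocks \textbf{\textit{close}} if their union has diameter $2$.

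\begin{lem}\label{lem:planes}
\begin{enumerate}
\item The blocks contained in two distinct planes $\cP,\cP'$ partition $\cP\cap\cP'$ with error $1$.
\item If $x$ is ordinary in distinct planes $\cP,\cP'$ and $|F_x(\cP)|=b+1$, then $F_x(\cP)$ and $F_x(\cP')$ share at most one block.
\item If $C$ and $C'$ are close, then
\begin{equation}\label{eq:pair}
\sum_{\cP\supseteq C\cup C'}\big(\pi(\cP)-\rho_C\big)\approx1+b\rho_{C'}-\rho_C .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
We have $\|\hat\cP\|^2=b^{-2}+\Os(1/M)$ and $\ip{\hat\cP}{\hat\cP'}\le b^{-3}+\Os(1/M)$.

(1) Apply Lemma \ref{lem:cover} with $i=1$ and $v$ proportional to $\hat\cP+\hat\cP'$. We may take $\lambda^2\approx2/(b^2+b)$.

(2) Distinct blocks through $x$ have $\ip{\hat C}{\hat C'}=b^{-2}+\Os(1/M)$. Expanding shows that the vector $\sum_{C\in F_x(\cP)}\hat C-\hat x-b\hat\cP$ has squared length $\Os(1/M)$. If two of these blocks lay in $\cP'$, its inner product with $\hat\cP'$ would be at least $(b-1)b^{-3}-\Os(1/M)$.

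(3) Count the edges from $C\setminus C'$ to $L(C')\setminus C$. By Lemma \ref{lem:level}(1), each vertex of $C\setminus C'$ is on $\sigma+b|C'|-|C|+\Os(1)$ of them. Their other ends lie within distance $2$ of all of $C\cup C'$. By Lemma \ref{lem:pcover}, all but $\Os(M)$ of the edges therefore lie in exactly one plane containing $C\cup C'$.
\end{proof}

\begin{lem}\label{lem:proj}
Let $C$ be a block. For $z\in L(C)$, the set $\cX(z)$ of blocks through $z$ close to $C$ has total mass $\approx1+b\rho_C$. For all but $\Os(M^2)$ such $z$, the sets $F_z(\cP)$ with $\cP\supseteq C\cup\{z\}$ are the lines of a linear space on $\cX(z)$ in which any two lines meet.
\end{lem}
\begin{proof}
A block not close to $C$ has at most $c_3$ vertices in $L$. So the first claim follows from Lemmas \ref{lem:level}(1) and \ref{lem:block}.

Each vertex of $L$ lies in $\Os(1)$ planes containing $C$, and each such plane has size $\gtrsim M^2$. So there are $\Os(M)$ of them. By Lemma \ref{lem:planes}(1), for all but $\Os(M^2)$ vertices $z$ any two of the sets $F_z(\cP)$ share exactly one block. For such $z$, the sets containing a given $A\in\cX(z)$ are disjoint outside $A$. By \eqref{eq:pair} for the pair $A,C$, their union has mass $\approx1+b\rho_C$, so it is all of $\cX(z)$.
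\end{proof}

\section{The Local Structure}\label{sec:loc}

We now use the fact that translations and the maps $x\mapsto g-x$ are automorphisms of $\Gamma$. Call a block \textbf{\textit{linear}} if it is a coset of a subgroup.

\begin{lem}\label{lem:stab}
A non-linear block $C$ is fixed by no non-zero translation. Hence it has $|C|$ translates through $0$, and $g-C=C$ for at most one $g$.
\end{lem}
\begin{proof}
Let $H$ be the stabiliser of $C$. The blocks $C-x$, for $x\in C$, all contain $H$. If $|H|>c_2$ they coincide, and $C$ is linear. So each is repeated at most $c_2$ times, and the mean $v$ of their vectors has $\|v\|^2=b^{-2}+\Os(1/M)$. For $h\in H$ we have $\ip{v}{\hat h}=b^{-1}+\Os(1/M)$, so $\|bv-\hat h\|\approx0$. This can hold for only one $h$.
\end{proof}

\subsection{The Two Types of Edge}

By Proposition \ref{prop:size}, every block has mass $\approx M/\sigma$ or $\approx1-M/\sigma$. An edge has \textbf{\textit{type I}} if it lies in two blocks. Otherwise it lies in $q+1\geq3$ blocks and has \textbf{\textit{type II}}. In that case all these blocks have mass $\approx M/\sigma$, so the integer $q$ does not depend on the edge. Moreover $|Q-R|\gtrsim M$, and Proposition \ref{prop:size} gives
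\begin{equation}\label{eq:II}
|C|=M+\Os(1)\text{ for each block }C\text{ on the edge},\qquad \sigma=(q+1)M+\Os(1).
\end{equation}

\begin{lem}\label{lem:cross}
Let $C,C'$ be distinct blocks through $x$ with $\rho_C+\rho_{C'}\approx1$. Suppose that they lie in a thin plane other than $B(x)$, or that $|\rho_C-\rho_{C'}|\gtrsim1$.
\begin{enumerate}
\item Exactly $b+1$ planes contain $C\cup C'$. They are thin, and any two meet exactly in $C\cup C'$.
\item Let $\rho_C\geq\rho_{C'}$, and let $y\in C\setminus C'$ be adjacent to $z\in C'\setminus C$. Then each of these planes has $F_y=\{C,A\}$ with $z\in A$. The edge $yz$ lies in at least $b+1$ blocks.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Suppose that a plane $\cP\supseteq C\cup C'$ is not thin. By Lemma \ref{lem:planes}(2) the only other plane containing $C\cup C'$ is $B(x)$. Equation \eqref{eq:pair}, used both ways, gives $\rho_C+b\rho_{C'}\approx\pi(\cP)\approx\rho_{C'}+b\rho_C$. So neither hypothesis holds.

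Hence all the planes are thin, and by \eqref{eq:pair} there are $b+1$ of them, say $\cP_0,\dots,\cP_b$. Expanding shows that $\sum\hat\cP_i-\hat C-\hat C'$ has squared length $\Os(1/M)$. If a vertex $z\notin C\cup C'$ lay in two of the planes, the inner product of this vector with $\hat z$ would be at least $(b-1)b^{-4}-\Os(1/M)$.

(2) Comparing masses, $F_y(\cP_i)=\{C,A_i\}$ for a single block $A_i$. Part 1 applies to $C$ and $A_i$ at $y$, because $\cP_i\ne B(y)$. Both $\cP_i$ and $B(y)$ contain $z$, so $z\in A_i$. The $A_i$ are distinct by part 1.
\end{proof}

\begin{prop}\label{prop:type}
All edges have the same type.
\end{prop}
\begin{proof}
Otherwise (F2) gives a triangle with edges of both types. After a translation its vertices are $0,y,z$, where $0y$ has type I and $0z$ has type II. Let $C$ be the larger block on $0y$. By \eqref{eq:II}, $z\notin C$. At least $q\geq 2$ of the blocks on $0z$ miss $y$. Let $A$ be one of these.

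Lemma \ref{lem:cross} applies to $C$, $A$ and the edge $yz$, so $q\geq b$. The set $C+A$ has diameter $2$. It has size $\gtrsim M^2$, since $|C\cap(g-A)|\le c_2$ for all $g$. So it lies in a plane, which contains $C$, $A$ and $A+y$. By Lemma \ref{lem:cross}(2), $z\in A+y$.

Thus two such blocks $A$ share the three vertices $0,z,z-y$, and lie in three balls. Then \eqref{eq:pair} gives $3q\le q+b$, which contradicts $q\geq b$.
\end{proof}

\subsection{Edges of Type I}

We say that $\Gamma$ has the \textbf{\textit{grid property}} if the following holds at every vertex $x$. The maximal cliques through $x$ fall into \textbf{\textit{rows}} of size $Q$ and \textbf{\textit{columns}} of size $R$. Each neighbour of $x$ lies in exactly one row and one column, and each row meets each column in $b$ vertices.

\begin{prop}\label{prop:grid}
If all edges have type I, then $Q\geq R$ and $\Gamma$ has the grid property.
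\end{prop}
\begin{proof}
Let $C,C'$ be the blocks on an edge $xy$. They lie in $B(y)$, so Lemma \ref{lem:cross} applies. It shows that $B(x)\cap B(y)=C\cup C'$, and that no edge joins $C\setminus C'$ to $C'\setminus C$. So every maximal clique is a block, and $|C\cup C'|=a_1+2$ gives
\begin{equation}\label{eq:cell}
|C\cap C'|=b+|C|+|C'|-\sigma .
\end{equation}
It also follows that if $z\in L(C)$ has at least two neighbours in $C$, then these form the set $C\cap C'$ for a block $C'$ through $z$. Some $z$ has exactly $b$ neighbours in $C$. So for every block $C$ there is a block of size $\sigma-|C|$.

Let $C$ have the least size $s$. Then the greatest size is $\sigma-s$, so $R\le s\le Q$ by (F1) and $\Delta\geq0$. On the other hand \eqref{eq:cell} gives $\varphi\le b$ on $L(C)$. By \eqref{eq:Delta}, $\Delta=0$ and every vertex at distance $1$ from $C$ has $b$ neighbours in $C$. As $s\le\sigma/2$, we get $s=R$.

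Let $x\in C$, and call the other blocks that share an edge at $x$ with $C$ rows. They meet $C$ in $b$ vertices, have size $Q$ and partition $\Gamma(x)$. So there are $[n]$ of them. The remaining blocks through $x$, the columns, also partition $\Gamma(x)$. If a column $A$ shares an edge with a row, their intersection has size $b+|A|-R\geq b$ by \eqref{eq:cell}, and at most $b$ by (F1). So $|A|=R$, and $A$ meets all $[n]$ rows in $b$ vertices. Every neighbour of $x$ now lies in a block of size $R$, and the result follows because $\Gamma$ is connected.
\end{proof}

\subsection{Edges of Type II}

Write $[i]_q=(q^i-1)/(q-1)$. Let $\Pi$ be the set of blocks that are subgroups, and let $\nu$ be the number of non-linear blocks up to translation.

\begin{prop}\label{prop:II}
Suppose that all edges have type II.
\begin{enumerate}
\item The integer $q$ is a prime power, $b=q^2$, and $\{Q,R\}=\{q^{t-1},q^t\}$ for some $t\in\{2n,2n+1\}$. Every block has size $M=q^{t-1}$, and $|G|=q^{t(t-1)/2}$.
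\item We have $\nu\le1$. The members of $\Pi$ generate $G$, and any two meet in a subgroup of order $q$.
\item The set $\Pi$ is a projective space $PG(t-1-\nu,q)$. The line through $K$ and $K'$ consists of the members contained in $K+K'$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{The value of $b$.} Choose a block $C$ and a vertex $z$ as in Lemma \ref{lem:proj} with $\varphi(z)=b$. The balls about two neighbours of $z$ in $C$ give two lines of $\cX(z)$ with $q+1\geq3$ points. So $\cX(z)$ is a projective plane of order $q$. Its mass shows that it has $q+1+b$ points. Hence $b=q^2$.

\emph{All planes are thin.} By \eqref{eq:pair}, two blocks lie in at most $q+1$ balls, so they share at most $q+1$ vertices. Suppose that $\cP$ is not thin, and let $C\subseteq\cP$ be a block. By Proposition \ref{prop:size}(2), some $z\in\cP\setminus C$ has at least $b$ neighbours in $C$. Exactly $q$ blocks of $\cX(z)$ are outside $F_z(\cP)$. For each neighbour $x\in C$ of $z$, Lemma \ref{lem:planes}(2) shows that $F_z(B(x))$ contains all $q$ of them. So they meet $C$ in at least $b>q+1$ vertices, a contradiction.

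It follows from \eqref{eq:pair} that two close blocks lie in exactly $q+1$ planes. Let $\cP$ be a plane that is not a ball. Counting the edges from a block $C\subseteq\cP$ to $\cP\setminus C$, and using Proposition \ref{prop:size}(2), gives
\begin{equation}\label{eq:psize}
|\cP|=M^2/q+\Os(M^{3/2}).
\end{equation}

\emph{The subgroups.} By \eqref{eq:II} and Lemma \ref{lem:stab}, the number of blocks through $0$ is
\begin{equation}\label{eq:N}
N=\frac{qM}{q-1}+\Os(1)=|\Pi|+\nu M+\Os(1).
\end{equation}
For $q\geq3$ this gives $\nu\le1$ and $|\Pi|\gtrsim M$. For $q=2$, the involution $x\mapsto y-x$ fixes one of the three blocks on an edge $0y$. By Lemma \ref{lem:stab} that block is linear for all but $\Os(M)$ neighbours $y$ of $0$. So again $|\Pi|\gtrsim M$ and $\nu\le1$.

Let $K,K'\in\Pi$ be distinct. The subgroup $K+K'$ lies in a unique plane $\cP$. This plane is a union of cosets of $K+K'$, so it is not a ball. Hence $K\cup K'$ lies in at most $q$ balls, that is, $|K\cap K'|\le q$. Now \eqref{eq:psize} forces $|K\cap K'|=q$ and $\cP=K+K'$. The $q+1$ blocks of $F_0(\cP)$ are linear, since a non-linear one would have too many translates in $F_0(\cP)$. So $\Pi$ is a linear space with $q+1$ points on each line.

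The sum of three members of $\Pi$ has order $\Os(M^3)$. So two planes of the form $K+K'$ inside it meet in a subgroup of order $\gtrsim M$. By Lemma \ref{lem:planes}(1) this subgroup contains a block, and hence a block through $0$. Thus $\Pi$ satisfies the Veblen--Young axiom. Since $|\Pi|\gtrsim M$, it is $PG(r-1,q)$ for some large $r$, and $q$ is a power of a prime $p$. Put $t=r+\nu$. By \eqref{eq:N}, $M=q^{t-1}+\Os(1)$.

\emph{Exact values.} Let $K\in\Pi$. Its $\gtrsim M$ subgroups $K\cap K'$ have order $q$, and each non-zero element lies in at most $q$ of them. So $|K|$ is divisible by a power of $p$ that is $\gtrsim M$. As $|K|=q^{t-1}+\Os(1)$, we get $|K|=q^{t-1}$.

For a character $\chi$ of class $j$, let $Z(\chi)$ be the set of $K\in\Pi$ on which $\chi$ is trivial. If $\nu=1$, let $C$ be a non-linear block. Summing $\chi$ over all blocks through $0$ gives
\begin{equation}\label{eq:chi}
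(q+1)\theta_j+N=q^{t-1}|Z(\chi)|+\nu\Big|\sum_{x\in C}\chi(x)\Big|^2 .
\end{equation}
For $j\geq1$ the left hand side is at most $M^2/(q^2-q)+\Os(M)$, which is less than $q^{t-1}|\Pi|$. So $Z(\chi)\neq\Pi$, and $\Pi$ generates $G$. Hence $G$ is a $p$-group. Now $Q$ and $R$ are powers of $p$, and by \eqref{eq:II} they lie within $\Os(1)$ of $q^{t-1}$ and $q^t$, in some order. So they equal these numbers.

Finally, $(q+1)k=[t]_q(M-1)$. If $\nu=1$, the same number equals $[t-1]_q(M-1)+|C|(|C|-1)$, so $|C|=M$.
\end{proof}

\section{Recovering the Matrix Spaces}\label{sec:rec}

By Lemma \ref{lem:par}, $w$ is determined by the set of elements of weight $1$. So in each case it is enough to identify the group together with this set.

\subsection{A Tensor Product Lemma}

\begin{lem}\label{lem:tensor}
Let $\Pi_1,\Pi_2$ be finite linear spaces, each with more than one line and with $q+1\geq3$ points on every line. For $a\in\Pi_1$ and $x\in\Pi_2$ let $\Lambda(a,x)\le G$ have order $q$. For a line $U$ of $\Pi_2$ put $\Lambda(a,U)=\bigcup_{x\in U}\Lambda(a,x)$. Assume the following.
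\begin{enumerate}
\item For fixed $a$, the $\Lambda(a,x)$ meet pairwise trivially and each $\Lambda(a,U)$ is a subgroup. The same holds with $\Pi_1$ and $\Pi_2$ exchanged.
\item For $a\ne a'$, we have $\Lambda(a,U)\cap\Lambda(a',U)=0$ for all lines $U$ but at most one.
\end{enumerate}
Then $\Pi_1=PG(V)$ and $\Pi_2=PG(V')$ for vector spaces $V,V'$ over $\F_q$, and some group homomorphism $V\otimes_{\F_q}V'\to G$ maps $a\otimes x$ onto $\Lambda(a,x)$ for all points $a,x$.
\end{lem}
\begin{proof}
Each $K_a=\bigcup_x\Lambda(a,x)$ is a subgroup. Fix $a_0$. By (F4), $V'=K_{a_0}$ is an $\F_q$-space with $PG(V')=\Pi_2$. Let $V_a$ be the group of additive maps $V'\to G$ that send each $\Lambda(a_0,x)$ into $\Lambda(a,x)$. Then $|V_{a_0}|=q$, and the $V_a$ meet pairwise trivially.

Let $a,a',a''$ be distinct and collinear. For $y\in\Lambda(a,x)$ there is a unique $\tau(y)\in\Lambda(a',x)$ with $y+\tau(y)\in\Lambda(a'',x)$. This defines a bijection $\tau:K_a\to K_{a'}$. For $y_1,y_2\in\Lambda(a,U)$, the element $\tau(y_1+y_2)-\tau(y_1)-\tau(y_2)$ lies in $\Lambda(a',U)\cap\Lambda(a'',U)$. So it vanishes, except possibly for one line $U$. For that line take $y_3\in K_a\setminus\Lambda(a,U)$. Expanding $\tau((y_1+y_2)+y_3)=\tau(y_1+(y_2+y_3))$ uses only other lines, so it vanishes there too. Thus $\tau$ is additive, and $|V_a|=q$ for all $a$.

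Let $0\ne f\in V_a$. As $a''$ varies, the $q-1$ maps $\tau f$ are the non-zero elements of $V_{a'}$, and $f+\tau f\in V_{a''}$. So $V=\bigcup_aV_a$ is a group. It is an $\F_q$-space under composition with the scalars of $V'$, and $PG(V)=\Pi_1$. The required homomorphism is $f\otimes y\mapsto f(y)$.
\end{proof}

\subsection{The Rank Metric}

\begin{prop}\label{prop:rank}
Let $b\geq 2$, $Q\geq R$ and $n$ be large. If $\Gamma$ has the grid property, then $b$ is a prime power, $Q=b^e$, and $(G,w)$ is isomorphic to the $n\times e$ matrices over $\F_b$ with the rank weight.
\end{prop}
\begin{proof}
We first show that the rows and columns at $0$ are subgroups. If $A$ is a maximal clique on an edge $xy$, then so is $x+y-A$. When $Q>R$ these have the same size only if they are equal. So $x+y-A=A$ for all distinct $x,y\in A$, and $A$ is a coset.

When $Q=R$, Lemma \ref{lem:stab} applies. If a row $A$ is non-linear, then $y-A$ is a non-linear column for all but at most one non-zero $y\in A$. So all but at most one of the columns are non-linear, and then so are all but at most one of the rows. The number of non-linear blocks through $0$ is therefore a multiple of $R$ between $2[n]-2$ and $2[n]$. There is no such multiple, since $[n]=(R-1)/(b-1)$.

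Let $K,K'$ be distinct rows. Take non-zero $y\in K\cap A$ and $y'\in K'\cap A'$, where $A,A'$ are distinct columns. Then $y+y'$ has weight $2$. By the grid property it has $0$ or $b$ neighbours in each row, so it has neighbours in exactly $c_2/b=b+1$ rows. These are $K'$ and the $b$ distinct rows that contain the elements of $y+(K'\cap A)$. So this set of rows does not depend on $y'$. By symmetry it does not depend on $y$ either. Call it the line through $K$ and $K'$.

For every column $A$, the group $(K\cap A)+(K'\cap A)$ has order $b^2$ and is covered by these $b+1$ rows. So it is the union of their intersections with $A$. In particular the rows form a linear space. The same argument applies to the columns.

Lemma \ref{lem:tensor}, with $\Lambda(K,A)=K\cap A$, now gives a homomorphism $V\otimes V'\to G$, where $|V|=R$ and $|V'|=Q$. It maps the tensors of rank one onto the elements of weight $1$. So it is onto, and both groups have order $Q^n$.
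\end{proof}

\subsection{Symmetric Matrices}

\begin{prop}\label{prop:sym}
In the situation of Proposition \ref{prop:II}, let $q$ be odd and $\nu=1$. Then $(G,w)$ is isomorphic to the symmetric matrices of order $t-1$ with the weight $\lceil\mathrm{rank}/2\rceil$.
\end{prop}
\begin{proof}
Let $C$ be a non-linear block. Then $-C$ is a translate of $C$. Since $|G|$ is odd, we may translate $C$ so that $C=-C$. Then $0\in C$, because $|C|=M$ is odd.

For $y$ of weight $1$ let $j(y)$ be the number of members of $\Pi$ that contain $y$. Then $q+1-j(y)$ is the number of pairs $(x,x')\in C^2$ with $x'-x=y$. The involution $(x,x')\mapsto(-x',-x)$ shows that $j(y)$ is odd exactly when $y\in2C=\{2x:x\in C\}$. Put $r=t-1$. By Proposition \ref{prop:II},
\[
\sum_yj(y)\big(j(y)-2\big)=[r]_q\big([r]_q-1\big)(q-1)-[r]_q(M-1)=-(M-1).
\]
A term is negative only when $j(y)=1$, and $2C$ has $M-1$ non-zero elements. So $j=1$ on these, and $j\in\{0,2\}$ elsewhere.

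Write $K_a$ for the subgroup that is the point $a$ of $\Pi$. Put $\Lambda(a,x)=K_a\cap K_x$ for $x\neq a$, and $\Lambda(a,a)=K_a\cap2C$. For fixed $a$ these sets meet pairwise in $0$ and cover $K_a$. By counting, $\Lambda(a,a)$ has $q$ elements, like the others.

Let $a_1,\dots,a_r$ be any basis of $\Pi$. The group $K_{a_{i+1}}\cap(K_{a_1}+\dots+K_{a_i})$ contains $\Lambda(a_{i+1},x)$ for every $x$ in the span of $a_1,\dots,a_i$. So it has order at least $q^i$, and
\[
|G|\le\prod_{i=0}^{r-1}q^{r-i}=q^{t(t-1)/2}=|G| .
\]
Equality holds throughout. The case $i=2$ shows that $\Lambda(a,U)$ is a subgroup for each line $U$ not through $a$.

Now let $a,x,x'$ be distinct points of a line $U$. The group $\Lambda(a,x)+\Lambda(a,x')$ meets $\Lambda(a,y)$ trivially for $y\notin U$, as otherwise $\Lambda(a,x')$ would meet the subgroup belonging to the line $xy$. So this group lies in $\Lambda(a,U)$, and equals it by counting. Intersecting two such groups shows that $\Lambda(a,a)$ is a subgroup.

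Lemma \ref{lem:tensor} now applies, the exceptional line for $a,a'$ being $aa'$. By the fundamental theorem of projective geometry we may identify $V$ and $V'$ semilinearly. This gives a biadditive map $\beta:V\times V\to G$ with $\beta(\lambda v,v')=\beta(v,\lambda^\alpha v')$ for an automorphism $\alpha$ of $\F_q$.

Fix $v\ne0$. The maps $v'\mapsto\beta(v,v')$ and $v'\mapsto\beta(v',v)$ are additive bijections from $V$ to $K_{\langle v\rangle}$, and both send each point $x$ onto $\Lambda(\langle v\rangle,x)$. So $\beta(v',v)=\beta(v,\mu v')$ for a scalar $\mu$ and all $v'$. Taking $v'=\lambda v$ gives $\lambda^\alpha=\mu\lambda$ for all $\lambda$. Hence $\mu=1$ and $\alpha=1$.

So $\beta$ induces a homomorphism from the symmetric square of $V$ onto $G$. The two groups have the same order. As $q$ is odd, the symmetric square is the space of symmetric matrices. Under this isomorphism $2C=\bigcup_a\Lambda(a,a)$, and hence $C$, is the set of matrices of rank at most $1$. Therefore $B(0)=(C-C)\cup\bigcup_aK_a$ is the set of matrices of rank at most $2$.
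\end{proof}

\subsection{Skew-Symmetric Matrices}

\begin{prop}\label{prop:skew}
Suppose that $(G,w)$ and its dual are both as in Proposition \ref{prop:II}, both with $\nu=0$. Then $(G,w)$ is isomorphic to the skew-symmetric matrices of order $t$ with the skew rank weight.
\end{prop}
\begin{proof}
The skew rank scheme is isomorphic to its dual \cite{DG}. So it is enough to identify $G^*$, which we write additively.

Each $Z(\chi)$ is a subspace of $\Pi$. By \eqref{eq:chi} it has $[t-2j]_q$ points when $\chi$ has weight $j$, so its codimension is $2j$. Regard the subspaces of $\Pi$ of codimension $1$, $2$ and $3$ as the points $a$, lines $U$ and projective planes $W$ of the dual projective space $\Pi^*$. Let $\Lambda_U$ and $\Lambda_W$ be the groups of characters $\chi$ for which $Z(\chi)$ contains the corresponding subspace. Their non-zero elements have weight $1$. Each character of weight $1$ lies in exactly one $\Lambda_U$, and $\Lambda_W$ is the union of the $\Lambda_U$ over the lines $U$ of $W$.

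For a point $a$ let $H_a$ be the union of the $\Lambda_U$ over the lines through $a$. This is a clique, because any two of these lines are coplanar. So $|H_a|\le M$. The mean of $|H_a|$ is $1+(q+1)k/[t]_q=M$. Hence every $H_a$ is a block, and therefore a subgroup. For $a\neq a'$ we have $H_a\cap H_{a'}=\Lambda_{aa'}$. If $H_a=H_{a'}$, then $H_a\cap H_x=0$ for $x$ off the line $aa'$, contrary to Proposition \ref{prop:II}(2). So every $\Lambda_U$ has order $q$.

By (F4), each $H_a$ and each $\Lambda_W$ has a field of scalars of order $q$. For $a\in W$, both fields induce on $H_a\cap\Lambda_W$ the ring of all endomorphisms that preserve its $q+1$ subgroups $\Lambda_U$. So restriction to $\Lambda_{aa'}$ identifies the fields of $H_a$ and $H_{a'}$. These identifications are compatible, since any three points lie in some $W$. Thus one field $\F_q$ acts on all the $H_a$, and the actions agree on intersections.

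If $a,a',a''$ are distinct and collinear and $x$ is off their line, then
\begin{equation}\label{eq:span}
\Lambda_{a''x}\subseteq\Lambda_{ax}+\Lambda_{a'x}\subseteq H_x .
\end{equation}
Let $a_1,\dots,a_t$ be a basis of $\Pi^*$. Each $H_{a_i}$ is the sum of the groups $\Lambda_{a_ia_j}$, so by \eqref{eq:span} these groups generate $G^*$. Comparing orders, $G^*=\bigoplus_{i<j}\Lambda_{a_ia_j}$. This makes $G^*$ an $\F_q$-space. Its scalars agree with those of each $H_{a_i}$, and so by \eqref{eq:span} with those of every $H_a$.

Therefore $U\mapsto\Lambda_U$ is a full projective embedding of the Grassmannian of lines of $\Pi^*$, spanning a space of dimension $\binom t2$. By (F5) it is the Pl\"ucker embedding. So the characters of weight $1$ are the skew-symmetric matrices of rank $2$.
\end{proof}

\section{The Classification}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{main}]
Recall that $b$ is an integer.

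\emph{The case $b\geq2$.} If $Q\geq b^5R$, then $\Gamma$ has the grid property by (F3), and Proposition \ref{prop:rank} applies. Otherwise all edges have the same type. For type I use Propositions \ref{prop:grid} and \ref{prop:rank}.

For type II, part 1 is Proposition \ref{prop:II}(1). Here $Q$ is not a power of $b$, so the dual scheme also has type II. Let $|G|$ be odd. If both schemes have $\nu=0$, use Proposition \ref{prop:skew}. Otherwise one of them is the scheme of symmetric matrices, by Proposition \ref{prop:sym}. For odd $q$ that scheme is isomorphic to its dual \cite{Sch}, so both are.

\emph{The case $b=1$.} Here $Q=a_1+2$ is an integer, and $\Gamma$ is a Hamming graph unless $Q=4$ \cite{Eg1}. Let $|G|$ be odd, so that $Q$ is odd. Each edge $xy$ lies in just one maximal clique $A$. Hence $x+y-A=A$, and $A$ is a coset. The $n$ maximal cliques through $0$ are thus subgroups of order $Q$ that generate $G$, and $G$ is their direct sum.

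\emph{The case $b\le-2$.} Here $c_2=b(b+1)>1$. Suppose that $a_1=0$. Then $a_2=(b+1)(1-b^2)\ne0$, and for classical parameters this implies $c_2\le2$ \cite{PW}. So $b=-2$ and $Q=-(-2)^n$, and $|G|$ is even.

Suppose that $a_1\ne0$. Weng's theorem \cite{Weng} says that $\Gamma$ is a Hermitian forms graph, or else its third classical parameter is $b(b-1)/(b+1)$ or $(b-1)/2$. Ours is $b-1$. So $\Gamma$ is the Hermitian forms graph with $q=-b$, which proves part 1.

Let $q$ be odd. Every automorphism of this graph has the form $\boldsymbol H\mapsto\psi(\boldsymbol H)+\boldsymbol B$, where $\psi$ is additive and preserves rank \cite[Chapter 6]{Wan}. Translation by an element of $G$ of weight $1$ moves every vertex to a neighbour. For this automorphism, $\boldsymbol B$ and both matrices $\boldsymbol B\pm(\psi(\boldsymbol H)-\boldsymbol H)$ therefore have rank one, for every $\boldsymbol H$. Two Hermitian matrices of rank one whose sum has rank one are proportional, so $\psi(\boldsymbol H)-\boldsymbol H\in\F_q\boldsymbol B$. It follows that $\psi$ fixes every matrix of rank one outside $\F_q\boldsymbol B$. These generate the space, so $\psi$ is the identity. Hence $G$ acts by addition of matrices, which proves part 2.
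\end{proof}

The following example shows why part 2 needs a condition on the order.

\begin{exmp}\label{ex}
Let $q$ be even. The quadratic forms in $t-1$ variables over $\F_q$, weighted by $\lceil\mathrm{rank}/2\rceil$, have the eigenmatrix of the skew rank metric \cite{Eg2}. Write a form as $f=\alpha x_0^2+x_0\ell+g$, where $\ell$ and $g$ do not involve $x_0$, and put
\[
f\circ f'=f+f'+\ell\ell'+\alpha'\ell^2+\alpha\ell'^2 .
\]
This is an abelian group law. The map $f'\mapsto f\circ f'$ is composed of the substitution $x_0\mapsto x_0+\ell$, the additive map $f'\mapsto f'+\alpha\ell'^2$ and a translation. The second map preserves rank, since it fixes the polar form and $\ell'$ vanishes on the radical of that form. So the new group acts by isometries, and gives a translation scheme with the same MacWilliams Identity. It has elements of order $4$, because $f\circ f=\ell^2$. It is therefore not isomorphic to a space of matrices over a field.
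\end{exmp}

\begin{note}
For groups of even order, Theorem \ref{main} determines the possible identities but, apart from the rank metric, not the schemes. Their classification remains open, as does the least value of $n_0$.
\end{note}

\end{document}
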